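# Tight Approximation Limits for Linear Programs with Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bläser, Heynen, and Manthey approximate Max-ℓSAT with a cardinality constraint within $1-(1-\frac1\ell)^\ell-\varepsilon$. They solve a linear program, round the variables independently, and repair the cardinality. We prove that, for every $\ell\ge2$, no linear programming relaxation of size $2^{N^{o(1)}}$ beats $1-(1-\frac1\ell)^\ell$ by a constant. Here $N$ is the number of variables, and the feasible region may depend on $N$ and the cardinality bound but not on the formula. No complexity assumption is needed.

This is a case of a general theorem. Fix a maximum constraint satisfaction problem of bounded arity over a finite domain, and a rational polytope of allowed value frequencies. Then, for large $N$ and up to an arbitrarily small additive error, the basic linear program is as strong as every relaxation of size $2^{N^{o(1)}}$. Even without a cardinality constraint, this improves the quasi-polynomial bound of Ghosh and Tulsiani. We also show that relaxations of size $2^{N^{1/33}}$ cannot approximate Densest $k$-Subgraph better than within a factor of $N^{1/33}$.

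*Key words:* approximation algorithms, cardinality constraints, extended formulations, randomized rounding, satisfiability

## 1 Introduction

In Max-ℓSAT-CC, we are given weighted clauses with at most $\ell$ literals each and a number $k$. We want to satisfy as much weight as possible while setting at most $k$ variables to true. We study this problem within the following framework.

Fix a domain $D$ with $q\ge2$ values and a finite set $\Gamma$ of payoff functions $f:D^r\to[0,1]\cap\mathbb Q$ with $1\le r\le\ell$. A *constraint* applies such a function to $r$ distinct variables. An *instance* $I$ is a list of constraints with non-negative rational weights that sum to one. The weighted payoff of an assignment $x$ is $\mathrm{val}_I(x)$. If $y=(y_i)$ is a vector of distributions on $D$, then $\mathrm{val}_I(y)$ is the expected payoff when each $x_i$ is drawn independently from $y_i$.

The *profile* of $y$ is the average of the $y_i$. In particular, the profile of an assignment lists the frequencies of its values. A *cardinality constraint* is a non-empty polytope $\Pi$ of distributions on $D$ with rational vertices. An assignment is *feasible* if its profile lies in $\Pi$. This covers upper bounds, exact cardinalities, and the absence of any constraint. A number $N$ is *admissible* if $N\pi$ is integral for every vertex $\pi$ of $\Pi$.

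We associate three numbers with an instance:

- $\mathrm{opt}(I)$ is the largest payoff of a feasible assignment.
- $\mathrm{ind}(I)$ is the maximum of $\mathrm{val}_I(y)$ over all $y$ with profile in $\Pi$. This is the best that independent rounding can do.
- $\mathrm{lp}(I)$ is the value of the *basic linear program*. It chooses distributions $\mu_i$ for the variables, with profile in $\Pi$. For each constraint $e$, it chooses a joint distribution $\nu_e$ of the variables of $e$ whose marginals are the $\mu_i$. It maximizes the weighted sum of the expected payoffs under the $\nu_e$.

Our question is whether a cleverer linear program can do better. We use the standard model [6,16]. A *relaxation* for $N$ variables consists of a polyhedron $Q$, a point $p_x\in Q$ for each feasible assignment $x$, and an affine function $\lambda_I$ for each instance $I$, such that $\lambda_I(p_x)=\mathrm{val}_I(x)$. Its value on $I$ is $Q(I)=\sup_Q\lambda_I$. Its *size* is the number of inequalities that describe $Q$. The dimension and the number of equations are unrestricted, and $Q$ may use the cardinality constraint in any way. With one distribution $\nu_e$ for every possible constraint, the basic linear program is a relaxation of size $O(N^\ell)$.

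### 1.1 Known and Related Results

Sviridenko [23] obtained the ratio $1-e^{-1}$ for clauses of unbounded length, which is optimal unless $\mathsf P=\mathsf{NP}$ [10]. Let $\alpha_\ell=1-(1-\frac1\ell)^\ell$. Ageev and Sviridenko [1] achieved $\alpha_\ell$ for clauses without negations. Bläser, Heynen, and Manthey [4] achieved $\alpha_\ell-\varepsilon$ for Max-ℓSAT-CC, using a general method for adding a cardinality constraint to independent rounding. All three algorithms use linear programs. Semidefinite programming does better for $\ell=2$, where it gives about $0.929$ [2,21].

Without cardinality constraints, the power of linear programs is well studied. Chan, Lee, Raghavendra, and Steurer [6] converted lower bounds for the Sherali–Adams hierarchy into lower bounds for all relaxations. Kothari, Meka, and Raghavendra [16] extended this conversion to size $2^{N^{\Omega(1)}}$. A recent preprint [26] gives exponential bounds for Max-3SAT and other problems.

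Charikar, Makarychev, and Makarychev [7] proved gaps for $N^{\Omega(1)}$ Sherali–Adams rounds for Max-Cut, Unique Games, and related problems. Ghosh and Tulsiani [11] showed, for every constraint satisfaction problem, that gaps of the basic linear program survive $\Omega(\log N/\log\log N)$ rounds. This gives a quasi-polynomial size bound. The basic linear program also governs constant-time algorithms [25] and streaming algorithms [9,22].

The conversions in [6,16] place a hard instance on a vanishing fraction of the variables. A cardinality constraint is then no restriction at all, because the unused variables can absorb it. Lower bounds under global constraints are known for specific hierarchies [3,17] and, for general relaxations, for a balanced separator problem with demands [5]. We know of no earlier result that determines the power of general relaxations for Max-ℓSAT-CC, or that gives a polynomial gap for all small relaxations of Densest $k$-Subgraph.

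### 1.2 New Results

Fix $D$, $\Gamma$, and $\Pi$, and let
$$s(c)=\inf\{\mathrm{ind}(I):\mathrm{lp}(I)\ge c\}.$$
We show that this curve describes the power of linear programming for large admissible $N$. On the one hand, $\mathrm{lp}(I)\ge c$ implies $\mathrm{opt}(I)\ge s(c)-\varepsilon$, and independent rounding followed by a repair step finds a solution of expected value at least $s(c-\varepsilon)-\varepsilon$ (Theorem 8). On the other hand, for every $c$ with $s(c)<\infty$ and every $\varepsilon>0$, there is a $\gamma>0$ such that every relaxation of size at most $2^{N^\gamma}$ has an instance with
$$Q(I)\ge c-\varepsilon\qquad\text{and}\qquad \mathrm{opt}(I)\le s(c)+\varepsilon$$
(Theorem 6). In particular, $\alpha_\ell$ is the exact threshold for relaxations of Max-ℓSAT-CC of size $2^{N^{o(1)}}$, for every $\ell\ge2$ (Corollary 7).

Since $r$ Sherali–Adams rounds form a relaxation of size $N^{O(r)}$, the theorem also raises the number of rounds in [11] to $N^{\Omega(1)}$. The exponent $\gamma$ must depend on $\varepsilon$, because for every fixed $\gamma$ there are relaxations of size $2^{N^\gamma}$ that beat $\frac12$ for Max-Cut [14]. Finally, we prove a polynomial gap for Densest $k$-Subgraph (Theorem 10).

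There are two new steps. The first is a conversion theorem that spreads a hard instance over almost all variables (Section 2). The second is the observation that every solution of the basic linear program defines a unique game, whose labellings satisfy the cardinality constraint automatically (Section 3).

Several ingredients come from earlier work. Fixing coordinates until a set becomes pseudorandom is a step from [12,16]. Combining it with level inequalities for global functions [15] follows the streaming lower bound of [8]. Lemma 4 adapts the truncated Gaussian construction of [7]. Enforcing a global constraint by local ones is the theme of [17].

## 2 Lower Bounds from Local Labellings

Let $B$ be a finite set with a symmetric and reflexive relation called *near*, and let $R\ge2$. A *$t$-local labelling* of $B$ specifies, for each $S\subseteq B$ with $|S|\le t$, a distribution of labels $(z_b)_{b\in S}\in\mathbb Z_R^S$ with the following properties:

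- If $S'\subseteq S$, then the distribution for $S'$ is a marginal of the one for $S$.
- Each single label is uniform.
- If $b\in S$ is near no other element of $S$, then $z_b$ is independent of the remaining labels.

We write $\tilde{\mathbb E}$ for the expectation of a function of at most $t$ labels. We apply it term by term to a sum of constraints.

A *block system* consists of a set $B=[n_0]\times[n]$ of *blocks*, a $3T$-local labelling of $B$ in which each block is near at most $\Lambda$ blocks, and maps $a_1,\dots,a_{n_0}:\mathbb Z_R\to D$. The elements of $U=B\times\mathbb Z_R$ are called *slots*. The slot $u=(i,b,j)$ has *type* $i$, lies in block $(i,b)$, and has the value
$$Z_u=a_i(z_{(i,b)}+j).$$
Let $\mu_i$ be the image of the uniform distribution under $a_i$. Whatever the labels are, the $R$ slots of a block of type $i$ have profile exactly $\mu_i$. Throughout this section, $T$ is an integer and
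$$T\ge\max\{2,\ell\},\qquad \beta:=4RT\Big(\frac{3T\Lambda}{n}\Big)^{1/4}\le\frac1{200R}.\tag{1}$$

Let $V\subseteq[N]$ be a set of variables, each of which is given a type. We use two product probability spaces indexed by $V$. In the space $\Omega$, a variable of type $i$ takes a value in the support of $\mu_i$, distributed according to $\mu_i$. Each such value has probability at least $1/R$. In the second space, a *placement* $\tau:V\to U$ sends each variable to an independent uniform slot of its type. We write $Z_\tau=(Z_{\tau(v)})_{v\in V}$.

Every function $h$ on a finite product space has an orthogonal decomposition $h=\sum_Sh_S$, where $h_S$ depends only on the coordinates in $S$ and averages to zero over each of them [19, Chapter 8]. Let
$$W_d(h)=\Big(\sum_{|S|=d}\|h_S\|_2^2\Big)^{1/2}.$$
On $\Omega$, we have $\|h_S\|_\infty\le R^{|S|/2}\|h_S\|_2$.

The first lemma is a variant of the level inequality of [15]. We give a short proof by symmetrization. It uses Bonami's inequality [19, Chapter 9]: a polynomial $P$ of degree $d$ in uniform random signs satisfies $\|P\|_T\le T^{d/2}\|P\|_2$ for $T\ge2$.

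**Lemma 1** *Let $g$ be a function from a finite product probability space to $[0,1]$. Let $K\ge1$ and $\theta\ge2^{-T}$. Suppose that $\mathbb E[g\mid x_S]\le K^{|S|}\theta$ for all $S$ and $x_S$, including $S=\emptyset$. Then $W_d(g)\le4\theta(2KT)^{d/2}$ for all $d\ge1$.*

**PROOF.** Let $W=W_d(g)$, and draw independent points $x^+$ and $x^-$. For a sign vector $\sigma$, let $x^\sigma$ take its coordinate $v$ from $x^{\sigma_v}$, and let $\chi_S(\sigma)=\prod_{v\in S}\sigma_v$. Define
$$c_S=\sum_{\sigma\in\{\pm1\}^S}\chi_S(\sigma)\,g_S(x^\sigma),\qquad P(\sigma)=\sum_{|S|=d}c_S\chi_S(\sigma),\qquad Y=\Big(\sum_{|S|=d}c_S^2\Big)^{1/2}.$$
The $2^d$ terms of $c_S$ are orthogonal, so $\mathbb E[Y^2]=2^dW^2$.

Now let $\sigma$ be uniform. Exchanging $x^+_v$ and $x^-_v$ for all $v$ with $\sigma_v=-1$ preserves the distribution, multiplies $c_S$ by $\chi_S(\sigma)$, and leaves $Y$ unchanged. Therefore,
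$$\mathbb E[g(x^\sigma)P(\sigma)]=\sum_{|S|=d}\mathbb E[g(x^+)c_S]=W^2,$$
because every term of $c_S$ that involves $x^-$ averages to zero. Since $c_S$ depends only on the coordinates in $S$, the hypothesis also gives
$$\mathbb E[g(x^\sigma)Y^2]=\sum_{|S|=d}\mathbb E[g(x^+)c_S^2]\le\theta(2K)^dW^2 .$$

Fix $x^+$ and $x^-$, and put $G=\mathbb E_\sigma[g(x^\sigma)]$. By the inequalities of Hölder and Bonami, and since $\theta^{-1/T}\le2$,
$$\mathbb E_\sigma[g(x^\sigma)P(\sigma)]\le G^{1-1/T}\,T^{d/2}\,Y\le2(G+\theta)\,T^{d/2}\,Y .$$
We average over $x^+$ and $x^-$ and apply the Cauchy–Schwarz inequality:
$$W^2\le2T^{d/2}\sqrt{\mathbb E[G+\theta]}\sqrt{\mathbb E[(G+\theta)Y^2]}\le2T^{d/2}\sqrt{2\theta}\sqrt{2\theta(2K)^d}\;W.\qquad\square$$

For a placement $\tau$, define a linear functional on the functions $h:\Omega\to\mathbb R$ by
$$\Phi_\tau(h)=\sum_{|S|\le2T}\tilde{\mathbb E}[h_S(Z_\tau)].$$
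If $h$ depends on at most $2T$ variables, then $\Phi_\tau(h)=\tilde{\mathbb E}[h(Z_\tau)]$. The next lemma shows that $\Phi_\tau$ is almost always nearly non-negative on any given bounded non-negative function, however many variables it depends on.

**Lemma 2** *For every $h:\Omega\to[0,1]$, we have $\Pr_\tau[\Phi_\tau(h)<-2^{-T}]<2^{-T}$.*

**PROOF.** Suppose that the event $E=\{\tau:\Phi_\tau(h)<-2^{-T}\}$ has probability at least $2^{-T}$. Choose $A\subseteq V$ and a value of $\tau_A$ that maximize $2^{-|A|}\Pr[E\mid\tau_A]$. Fix this value from now on, and let $\theta=\Pr[E\mid\tau_A]$. Then $\theta\ge2^{|A|-T}$, and hence $|A|\le T$. Let $g$ be the indicator of $E$ as a function of the remaining coordinates of $\tau$. By maximality, Lemma 1 applies with $K=2$, so
$$W_d(g)\le4\theta(4T)^{d/2}.\tag{2}$$

Write $h=\sum_\alpha1_\alpha h^\alpha$. Here $\alpha$ ranges over the at most $R^T$ assignments to $A$ in $\Omega$, the function $1_\alpha$ is the indicator of $\alpha$, and $h^\alpha$ is the corresponding restriction of $h$. Let $m_\alpha=\mathbb E[h^\alpha]$. Conditioning on one variable increases the mean of a non-negative function by a factor of at most $R$. Thus Lemma 1 with $K=R$ gives
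$$W_d(h^\alpha)\le4(m_\alpha+2^{-T})(2RT)^{d/2}.\tag{3}$$

Let $\varphi_{\alpha,d}$ be the sum of the components $(1_\alpha)_{S'}$ with $|S'|\le2T-d$, evaluated at $Z_\tau$. Each component is a product of factors in $[-1,1]$, so $|\varphi_{\alpha,d}|\le2^T$. For $d\le T$, we have $\varphi_{\alpha,d}=1_\alpha(Z_\tau)$. The components of $1_\alpha h^\alpha$ are the products of the components of its two factors. Hence
$$\Phi_\tau(h)=\sum_\alpha\sum_{d=0}^{2T}\ \sum_{S\subseteq V\setminus A,\ |S|=d}w_{\alpha,S}(\tau),\qquad w_{\alpha,S}(\tau)=\tilde{\mathbb E}\big[\varphi_{\alpha,d}\cdot h^\alpha_S(Z_\tau)\big].\tag{4}$$
Each term involves at most $3T$ blocks and depends only on $\tau_S$. For $d\ge1$, it has two further properties.

First, $w_{\alpha,S}$ averages to zero over $\tau(v)$ for each $v\in S$. To see this, fix the block of $\tau(v)$ and all labels, and average over the $R$ slots of that block. Their profile is exactly the distribution of $v$ in $\Omega$, over which $h^\alpha_S$ averages to zero. It follows that $\mathbb E[g\,w_{\alpha,S}]=\mathbb E[g_S\,w_{\alpha,S}]$.

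Second, $w_{\alpha,S}$ is rarely non-zero. Join two variables of $S\cup A$ if their blocks are near. If some $v\in S$ is isolated, then the label of its block is uniform and independent of the others, and $w_{\alpha,S}=0$. Otherwise, properly 2-colour a spanning forest of this graph, and let $S''$ be the larger colour class within $S$. Every variable in $S''$ has a neighbour outside $S''$. For a given set $S''$ of size at least $d/2$, this has probability at most $(3T\Lambda/n)^{d/2}$. There are at most $2^d$ such sets. Together with $|w_{\alpha,S}|\le\tilde{\mathbb E}|\varphi_{\alpha,d}|\cdot R^{d/2}\|h^\alpha_S\|_2$, this yields
$$\|w_{\alpha,S}\|_2\le\tilde{\mathbb E}|\varphi_{\alpha,d}|\cdot(2R)^{d/2}\Big(\frac{3T\Lambda}n\Big)^{d/4}\|h^\alpha_S\|_2 .$$

By the Cauchy–Schwarz inequality, (2), and (3), we get
$$\frac1\theta\sum_{|S|=d}\big|\mathbb E[g\,w_{\alpha,S}]\big|\le16\,(m_\alpha+2^{-T})\,\tilde{\mathbb E}|\varphi_{\alpha,d}|\cdot\beta^d .$$
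Now average (4) over $\tau\in E$, with $\tau_A$ still fixed. The numbers $p_\alpha=\tilde{\mathbb E}[1_\alpha(Z_\tau)]$ are non-negative and sum to one. Since $16\sum_{d\ge1}\beta^d\le\frac12$, the terms with $d\le T$ contribute at least
$$\sum_\alpha p_\alpha\Big(m_\alpha-\tfrac12(m_\alpha+2^{-T})\Big)\ge-2^{-T-1}.$$
The terms with $d>T$ contribute, in absolute value, at most
$$32(2R)^T\sum_{d>T}\beta^d\le64\beta(2R\beta)^T\le2^{-T-1}.$$
So the average of $\Phi_\tau(h)$ is at least $-2^{-T}$. This contradicts the definition of $E$. □

We can now prove the main theorem of this section. It holds for an arbitrary non-empty set of feasible assignments in $D^N$.

**Theorem 3** *Consider a block system that satisfies (1). Let $\xi$ be the probability that a random point of $\Omega$ has no extension to a feasible assignment. Let $\mathcal G$ be a set of placements of probability at least $\frac12$. For every relaxation $Q$ of size $m<2^{T-1}$, there is a $\tau\in\mathcal G$ such that all instances $I$ whose constraints use only variables from $V$ satisfy*
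$$Q(I)\ge\tilde{\mathbb E}[\mathrm{val}_I(Z_\tau)]-(m+1)2^{-T}-(N+1)^{2T}R^T\sqrt\xi .$$

**PROOF.** For each extendable $X\in\Omega$, fix a feasible extension $x$. Let $h_0(X)=1$, and let $h_j(X)$ be the slack of the $j$-th inequality of $Q$ at $p_x$. Set all $h_j$ to zero on the other points of $\Omega$. Discard those $h_j$ that vanish identically, and scale the others to have maximum one. By Lemma 2 and the union bound, some $\tau\in\mathcal G$ satisfies $\Phi_\tau(h_j)\ge-2^{-T}$ for all $j$.

Let $c=Q(I)\ge0$. We may assume $c\le1$. As in [24], Farkas' lemma expresses $c-\lambda_I$ on $Q$ as a non-negative combination of the slacks and the constant one. Thus, on $\Omega$,
$$c-\mathrm{val}_I=\sum_jb_jh_j+e,$$
where $b_j\ge0$, the function $e$ vanishes on extendable points, and $|e|\le1$. Evaluating at a point with $h_j=1$ shows that $b_j\le1$. Moreover,
$$|\Phi_\tau(e)|\le\sum_{|S|\le2T}\|e_S\|_\infty\le(N+1)^{2T}R^T\sqrt\xi .$$
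Applying $\Phi_\tau$ to the identity for $c-\mathrm{val}_I$ proves the theorem. □

## 3 A Lower Bound for Every Constraint Satisfaction Problem

A *unique game* is a finite simple graph in which each edge $uv$ carries a permutation $\psi_{uv}=\psi_{vu}^{-1}$ of $\mathbb Z_R$. The edge is satisfied if $z_v=\psi_{uv}(z_u)$. We first show that large girth alone yields a good local labelling.

**Lemma 4** *Let $0<\delta<1$ and $\rho=1-\delta^2/R^4$, and let $L$ be sufficiently large in terms of $R$ and $\delta$. Consider a unique game without cycles of length at most $2L$, and call two vertices near if their distance is at most $L$. Then there is a $\lfloor\rho^{-L/5}\rfloor$-local labelling that satisfies each edge with probability at least $1-\delta$.*

**PROOF.** Form the graph on the pairs $(v,a)$ with $a\in\mathbb Z_R$, in which $(u,a)$ is adjacent to $(v,\psi_{uv}(a))$. A non-backtracking walk in this graph projects to a non-backtracking walk in the game, and is determined by its start and its projection. By the girth assumption, we have:

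(∗) For each $(u,a)$ and $v$, at most one non-backtracking walk of length at most $L$ leads from $(u,a)$ to $\{v\}\times\mathbb Z_R$.

Define a matrix $M$ indexed by the pairs. An entry is $\rho^j$ if the two pairs are joined by a non-backtracking walk of length $j\le L$, and zero otherwise. Let $|S|\le\rho^{-L/5}$. We claim that $M+(1-\rho)\mathrm{Id}$ is positive semidefinite on $S\times\mathbb Z_R$.

Let $H$ be the subgraph formed by $S\times\mathbb Z_R$ and all non-backtracking walks of length at most $L$ between its elements. It has $h\le(R|S|)^2(L+1)$ vertices. Let the symmetric matrix $A_j$ count the non-backtracking walks of length $j$ in $H$. On $S\times\mathbb Z_R$, the matrix $M$ agrees with $\sum_{j\le L}\rho^jA_j$.

Cut a walk of length $j$ into $\lceil j/L\rceil$ pieces of length at most $L$. By (∗), each piece is determined by its endpoints. So the row sums of $A_j$, and hence its operator norm, are at most $h^{\lceil j/L\rceil}$. For large $L$,
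$$\sum_{j>L}\rho^j\|A_j\|\le Lh\sum_{i\ge1}(\rho^Lh)^i\le2L(L+1)^2R^4\rho^{L/5}\le1-\rho.\tag{5}$$

Let $C$ be the diagonal degree matrix of $H$. Then $A_2=A_1^2-C$, and $A_{j+1}=A_jA_1-A_{j-1}(C-\mathrm{Id})$ for $j\ge2$. This gives the classical identity
$$\Big(\sum_{j\ge0}x^jA_j\Big)\big(\mathrm{Id}-xA_1+x^2(C-\mathrm{Id})\big)=(1-x^2)\,\mathrm{Id}.$$
For $0\le x\le\rho$, the series is therefore continuous, symmetric, and invertible. It equals $\mathrm{Id}$ at $x=0$, so it is positive definite at $x=\rho$. Together with (5), this proves the claim.

Draw a centred Gaussian vector $(g_{v,a})_{v\in S,\,a\in\mathbb Z_R}$ with covariance $(M+(1-\rho)\mathrm{Id})/(2-\rho)$, and let $z_v=\arg\max_ag_{v,a}$. These distributions are consistent because $M$ does not depend on $S$. By (∗), the $R$ Gaussians at a vertex are independent and standard, so its label is uniform. If a vertex is near no other vertex of $S$, then its Gaussians are uncorrelated with all others, and hence independent of them.

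Finally, consider an edge $uv$. By (∗), the $R$ pairs $(g_{u,a},g_{v,\psi_{uv}(a)})$ are independent, and each has correlation $\rho'=\rho/(2-\rho)$. If the edge is violated, then for some $a\ne b$ the differences $g_{u,a}-g_{u,b}$ and $g_{v,\psi_{uv}(a)}-g_{v,\psi_{uv}(b)}$ have opposite signs. For given $a$ and $b$, this has probability
$$\frac{\arccos\rho'}{\pi}\le\sqrt{\frac{1-\rho'}2}\le\sqrt{1-\rho}=\frac{\delta}{R^2}.$$
The union bound completes the proof. □

Now fix an instance $I_0$ with $n_0$ variables, and a rational optimal solution $(\mu_i),(\nu_e)$ of its basic linear program. Let $R\ge2$ be a common denominator of all its probabilities. Choose maps $a_i:\mathbb Z_R\to D$ and $a_e:\mathbb Z_R\to D^r$ that send the uniform distribution to $\mu_i$ and $\nu_e$.

Suppose that $i$ is the $p$-th variable of $e$. Since $\nu_e$ has marginal $\mu_i$, the maps $a_i$ and $z\mapsto a_e(z)_p$ take each value equally often. Hence there is a permutation $\psi_{e,p}$ of $\mathbb Z_R$ with
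$$a_i(\psi_{e,p}(z))=a_e(z)_p\qquad\text{for all }z.\tag{6}$$
These permutations turn the solution into a unique game.

We build an instance on the slots $U=[n_0]\times[n]\times\mathbb Z_R$. A *copy* of a constraint of $I_0$ replaces each of its variables $i$ by a slot of type $i$. The *incidence graph* of a list of copies joins each copy to the blocks that contain its slots. For a vector $y$ of distributions indexed by $U$, let $\bar y_i$ be its average over the slots of type $i$. Given $0<\delta<1$, set
$$\Delta=\Big\lceil\frac{n_0R\ln q}{\delta^2}\Big\rceil,\qquad\Delta'=\Big\lceil\frac{10\ell n_0\Delta}{\delta}\Big\rceil,\qquad L=\Big\lfloor\frac{\ln n}{2\ln(\Delta'+1)}\Big\rfloor .$$
The following random construction is standard; compare [11,25].

**Lemma 5** *For all large $n$, there is an instance $J$ on $U$ that consists of equally weighted copies and has the following properties:*

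*(a) Its incidence graph has no cycle of length at most $2L$, and every ball of radius $L$ has at most $\sqrt n$ vertices.*

*(b) $\mathrm{val}_J(y)\le\mathrm{val}_{I_0}(\bar y)+2\delta$ for all $y$.*

*(c) If each copy of $e$ is credited with the expected payoff of $e$ under $\nu_e$, then the average credit is at least $\mathrm{lp}(I_0)-2\delta$.*

**PROOF.** Draw $\Delta n$ independent copies, choosing $e$ according to its weight and the slots uniformly. Under a fixed assignment $y\in D^U$, a random copy has expected payoff $\mathrm{val}_{I_0}(\bar y)$. By Hoeffding's inequality, the average exceeds this by $\delta$ with probability at most $e^{-2\delta^2\Delta n}\le q^{-2|U|}$. So with probability $1-o(1)$, property (b) holds for all assignments, with $\delta$ in place of $2\delta$. It extends to all $y$ because both sides are affine in each $y_u$. Likewise, (c) holds with $\delta$ in place of $2\delta$ with probability $1-o(1)$.

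Delete all copies that touch a block of degree more than $\Delta'$ or lie on a cycle of length at most $2L$. By Markov's inequality, a copy is deleted for the first reason with probability at most $\ell\Delta/\Delta'\le\delta/10$. A copy touches two given blocks with probability at most $n^{-2}$, so the expected number of cycles of length $2j$ is at most $(n_0\Delta)^j$. Thus the expected number of copies deleted for the second reason is at most $L^2\sqrt n$.

With probability at least $\frac45$, at most a $\delta$ fraction of the copies is deleted. This changes every average of numbers in $[0,1]$ by at most $\delta$. The remaining graph has maximum degree at most $\Delta'$, and $(\Delta'+1)^L\le\sqrt n$. □

We need one more fact about profiles. If $N$ is admissible and $\pi\in\Pi$, then
$$\text{there is a }\pi'\in\Pi\text{ such that }N\pi'\text{ is integral and }\|\pi-\pi'\|_1=O(1/N).\tag{7}$$
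Indeed, let $N_0$ be the least admissible number. Write $\pi$ as a convex combination of the vertices of $\Pi$, and round the coefficients to multiples of $N_0/N$ while keeping their sum.

**Theorem 6** *Fix $D$, $\Gamma$, $\Pi$, an instance $I_0$, and $0<\varepsilon<1$. There is a $\gamma>0$ such that the following holds for all sufficiently large admissible $N$. For every relaxation $Q$ of size at most $2^{N^\gamma}$, there is an instance $I$ on $N$ variables with*
$$Q(I)\ge\mathrm{lp}(I_0)-\varepsilon\qquad\text{and}\qquad\mathrm{opt}(I)\le\mathrm{ind}(I_0)+\varepsilon .$$
*For fixed $I_0$, one can take $\gamma=\Omega(\varepsilon^2/\ln(2/\varepsilon))$.*

**PROOF.** Let $\delta=\varepsilon/(2\ell+4)$ and $n=\lfloor\sqrt N\rfloor$, and take $J$ from Lemma 5. Set
$$\zeta=\frac{\delta^2}{20R^4\ln(\Delta'+1)},\qquad T=\lfloor n^\zeta\rfloor,\qquad\gamma=\zeta/3 .$$

*The block system.* We turn the incidence graph of $J$ into a unique game. If a copy $e'$ of $e$ has $(i,b,j)$ as its $p$-th slot, then the corresponding edge requires
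$$z_{(i,b)}+j=\psi_{e,p}(z_{e'}).$$
Lemma 4 provides a $3T$-local labelling, because $\rho^{-L/5}=\Omega(n^{2\zeta})$. Its restriction to the blocks, together with the maps $a_i$, is a block system with $\Lambda=\sqrt n$. Since $T\le n^{1/20}$, we have $\beta=O(n^{-1/16})$. So (1) holds for large $N$.

If all edges at $e'$ are satisfied, then by (6) its slots carry the tuple $a_e(z_{e'})$. This tuple has distribution $\nu_e$. By Lemma 5(c),
$$\tilde{\mathbb E}[\mathrm{val}_J(Z)]\ge\mathrm{lp}(I_0)-(\ell+2)\delta=\mathrm{lp}(I_0)-\varepsilon/2.\tag{8}$$

*The instances.* By compactness, there is an $\eta\in(0,\frac12)$ such that $\mathrm{val}_{I_0}(y)\le\mathrm{ind}(I_0)+\delta$ whenever the profile of $y$ has $\ell_1$-distance at most $4\eta$ from $\Pi$. Let $V$ contain $\lfloor(1-\eta)N/n_0\rfloor$ variables of each type. A slot receives $C=|V|/|U|=\Theta(\sqrt N)$ variables in expectation. Let $\mathcal G$ be the set of placements in which every slot receives between $(1-\eta)C$ and $(1+\eta)C$ variables. By the Chernoff bound, $\mathcal G$ has probability $1-o(1)$.

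For $\tau\in\mathcal G$, define $I_\tau$ by the following distribution of constraints: draw a constraint of $J$, and replace each of its slots $u$ by an independent uniform variable from $\tau^{-1}(u)$. Then $\tilde{\mathbb E}[\mathrm{val}_{I_\tau}(Z_\tau)]=\tilde{\mathbb E}[\mathrm{val}_J(Z)]$.

Let $x$ be feasible, and let $y_u$ be the profile of $x$ on $\tau^{-1}(u)$. The profile of $\bar y$ is within $\eta$ of the profile of $x$ on $V$. That profile is within $3\eta$ of the profile of $x$, which lies in $\Pi$. By Lemma 5(b),
$$\mathrm{val}_{I_\tau}(x)=\mathrm{val}_J(y)\le\mathrm{val}_{I_0}(\bar y)+2\delta\le\mathrm{ind}(I_0)+3\delta .$$
Hence $\mathrm{opt}(I_\tau)\le\mathrm{ind}(I_0)+\varepsilon$ for all $\tau\in\mathcal G$.

*The value of the relaxation.* Let $\pi\in\Pi$ be the profile of $(\mu_i)$, and take $\pi'$ from (7). In a random point of $\Omega$, the value $a$ occurs at most $(1-\eta)\pi_aN$ times in expectation, and never if $\pi_a=0$. Except with probability $e^{-\Omega(N)}$, every value $a$ therefore occurs at most $\pi'_aN$ times. In that case, the variables outside $V$ can be set so that the profile is exactly $\pi'$. Thus $\xi\le e^{-\Omega(N)}$.

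Since $N^\gamma=o(T)$ and $T\ln N=o(N)$, both error terms in Theorem 3 tend to zero. By (8), some $\tau\in\mathcal G$ satisfies $Q(I_\tau)\ge\mathrm{lp}(I_0)-\varepsilon$. □

**Corollary 7** *For every $\ell\ge2$ and $\varepsilon>0$, there is a $\gamma>0$ such that the following holds for all sufficiently large $N$ and all relaxations $Q$ of size at most $2^{N^\gamma}$.*

*(a) For Max-ℓSAT-CC with $k=N/\ell$ an integer, there is an instance without negations such that $Q(I)\ge1-\varepsilon$ and $\mathrm{opt}(I)\le1-(1-\frac1\ell)^\ell+\varepsilon$.*

*(b) For Minimum Bisection with $N$ even, there is a graph of total edge weight one in which every bisection cuts weight at least $\frac12-\varepsilon$, while the lower bound given by $Q$ is at most $\varepsilon$.*

**PROOF.** For (a), let $\Pi$ bound the frequency of true by $1/\ell$. Let $I_0$ consist of all positive clauses of length $\ell$ on $n_0\ge2\ell^2/\varepsilon$ variables, with equal weights. Making exactly one uniformly chosen variable of each clause true shows that $\mathrm{lp}(I_0)=1$. Sampling $\ell$ variables with and without replacement differ by at most $\ell^2/n_0$ in total variation. Hence $\mathrm{ind}(I_0)\le\alpha_\ell+\varepsilon/2$. Apply Theorem 6 with $\varepsilon/2$.

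For (b), maximize the uncut weight subject to $\Pi=\{(\frac12,\frac12)\}$, and let $I_0$ be a single edge. Then $\mathrm{lp}(I_0)=1$ and $\mathrm{ind}(I_0)=\max_y2y(1-y)=\frac12$. □

## 4 A Matching Rounding Algorithm

Algorithm 1 follows the scheme of [4], with one additional step: it adjusts the marginals before rounding them. The adjustment uses the bucketing technique of [18,20,25]. Let $\pi^\circ$ be the average of the vertices of $\Pi$. Cover the distributions on $D$ by a constant number of rational polytopes, called *cells*, of total variation diameter at most $\eta$. The *degree* of a variable is the total weight of the constraints that contain it.

---

**Algorithm 1** Independent Rounding with Adjusted Marginals

**Input:** an instance $I$ on $N$ variables, where $N$ is admissible
**Output:** a feasible assignment $x$

1. Solve the basic linear program. Put each variable $i$ into the bucket of a cell that contains $\mu_i$.
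2. Among all $y$ that are constant on buckets and have profile in $\Pi$, find one that maximizes $\mathrm{val}_I(y)$ up to an additive error of $\ell\eta$.
3. Draw each $x_i$ independently from $y'_i=(1-\eta)y_i+\eta\pi^\circ$.
4. Obtain $\pi'$ by applying (7) to the profile of $y'$.
5. For each value $a$ held by more than $N\pi'_a$ variables, release the surplus, choosing holders of smallest degree. Give the released variables the missing values, and return $x$.

---

**Theorem 8** *Fix $D$, $\Gamma$, $\Pi$, and a rational $0<\varepsilon<1$. For all sufficiently large admissible $N$, every instance $I$ on $N$ variables satisfies*
$$\mathrm{opt}(I)\ge\mathrm{ind}(I)-\varepsilon\ge s(\mathrm{lp}(I))-\varepsilon.$$
*Moreover, Algorithm 1 with $\eta=\varepsilon/(3\ell)$ runs in polynomial time and returns a feasible assignment of expected value at least $s(\mathrm{lp}(I)-\varepsilon)-\varepsilon$.*

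**PROOF.** We first analyze Steps 3 to 5 for an arbitrary $y$ with profile in $\Pi$. Passing from $y$ to $y'$ loses at most $\ell\eta$. Only values in the support of $\pi^\circ$ can occur, and each of them has $\pi'_a=\Omega(1)$. With probability $1-o(1)$, every surplus is at most $N^{2/3}$. The degrees sum to at most $\ell$, so the released variables then have total degree $O(N^{-1/3})$. Thus the output has expected value at least $\mathrm{val}_I(y)-\ell\eta-o(1)$. Taking the best $y$ proves the first claim.

Let $v^*$ be the exact maximum in Step 2. For $m\ge\ell$, define an instance $I_m$ on $[N]\times[m]$ as follows. Draw a constraint of $I$, replace each variable by an independent uniform member of its bucket, and attach distinct uniformly random indices from $[m]$.

Give each variable of $I_m$ the average of the $\mu_i$ over its bucket. This preserves the profile. By coupling each coordinate separately, every $\nu_e$ can be given these new marginals at a loss of at most $\ell\eta$. Hence $\mathrm{lp}(I_m)\ge\mathrm{lp}(I)-\ell\eta$.

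If the indices were drawn independently, the value of any $y$ in $I_m$ would equal the value of its bucket averages in $I$. Therefore $\mathrm{ind}(I_m)\le v^*+\ell^2/m$. Letting $m$ grow gives $v^*\ge s(\mathrm{lp}(I)-\varepsilon)$.

To carry out Step 2, try each of the constantly many ways of assigning a cell to every bucket. For each, use linear programming to look for a suitable $y$ in these cells, and keep the best one found. Its value is at least $v^*-\ell\eta$. The total loss is $2\ell\eta+o(1)\le\varepsilon$. □

## 5 Densest $k$-Subgraph

In Densest $k$-Subgraph, the feasible assignments are the vectors in $\{0,1\}^N$ with exactly $k$ ones. The payoff is the fraction of edges whose endpoints are both set to one. Theorem 3 allows $R$ to grow with $N$, and this yields a polynomial gap. We need a local labelling for graphs of large degree. Its non-negativity rests on a familiar property of the matching polynomial [13].

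**Lemma 9** *Consider any unique game, and call two vertices near if they are equal or adjacent. For $t\ge2$ and $\rho=1/(4t)$, there is a $t$-local labelling in which, on each edge, every satisfying pair of labels has probability at least $\rho/R$.*

**PROOF.** Let $1_e$ indicate that the edge $e$ is satisfied. For $|S|\le t$, define a density relative to uniform labels by
$$p_S=\sum_M\prod_{e\in M}\rho\,(R\cdot1_e-1),$$
where $M$ ranges over all matchings inside $S$. Averaging over $z_v$ removes exactly the terms in which $M$ covers $v$. Hence the densities are consistent and have mean one. If $v$ has no neighbour in $S$, then $p_S$ does not depend on $z_v$. On a single edge, the density is $1-\rho+\rho R\cdot 1_e$, which gives the claimed probability.

It remains to show that $p_S\ge0$. Let $F(S)=\sum_M(-\rho)^{|M|}$, so that $F(\emptyset)=1$. For $v\in S$,
$$F(S)=F(S-v)-\rho\sum_{u\in S,\ u\sim v}F(S-v-u).$$
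Induction on $|S|$ gives $F(S)\ge(1-2\rho t)F(S-v)=\frac12F(S-v)>0$. Expanding the products in $p_S$, we obtain
$$p_S=\sum_MF(S\setminus V(M))\prod_{e\in M}\rho R\cdot 1_e\ge0,$$
where $V(M)$ is the set of vertices covered by $M$. □

**Theorem 10** *For every sufficiently large $N$, there is a $k$ such that every relaxation $Q$ of Densest $k$-Subgraph of size at most $2^{N^{1/33}}$ satisfies $Q(I)\ge N^{1/33}\,\mathrm{opt}(I)>0$ for some unweighted graph $I$ on $N$ vertices.*

**PROOF.** Let $T=\lfloor N^{1/32}\rfloor$, $R=T^2$, $n=T^{28}$, and $k=\lfloor N/R\rfloor$. We use two types. For both, let $a_i(0)=1$ and $a_i(z)=0$ for $z\ne0$.

Draw $M=3R^3n$ independent uniform edges between the slots of the two types. For fixed $y\in\{0,1\}^U$, the number $X$ of edges with both endpoints set to one has mean $M\bar y_1\bar y_2$ and satisfies $\mathbb E[2^X]\le e^{\mathbb E[X]}$. So it exceeds $2\mathbb E[X]+3Rn$ with probability at most $2^{-3Rn}$. There are $2^{2Rn}$ choices of $y$. By the union bound and multilinearity, with probability $1-o(1)$,
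$$\sum_{\text{edges }uu'}y_uy_{u'}\le M\,(2\bar y_1\bar y_2+R^{-2})\qquad\text{for all }y\in[0,1]^U.\tag{9}$$
With probability $1-o(1)$, every block also meets at most $6R^3$ edges. The expected number of pairs of edges that join the same two blocks is at most $9R^6=o(M)$. We can therefore delete all such edges and keep at least $M/2$ edges.

Let an edge between $(1,b,j)$ and $(2,b',j')$ require $z_{(1,b)}+j=z_{(2,b')}+j'$. This is a unique game on the blocks. Lemma 9 with $t=3T$ gives a block system with $\Lambda=7R^3$, in which every edge $uu'$ satisfies
$$\tilde{\mathbb E}[Z_uZ_{u'}]\ge\frac1{12T^3}.$$
Here $\beta=O(T^{-9/4})$, so (1) holds for large $N$.

Let $V$ contain $\lfloor N/4\rfloor$ variables of each type. A random point of $\Omega$ has at most $N/(2R)$ ones in expectation, and it is extendable if it has at most $k$ ones. Hence $\xi\le e^{-\Omega(N/R)}$. A slot receives $C=\lfloor N/4\rfloor/(Rn)\ge T^2/5$ variables in expectation. Let $\mathcal G$ be the set of placements in which every slot receives between $C/2$ and $2C$ variables. It has probability $1-o(1)$.

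For $\tau\in\mathcal G$, let the graph $I_\tau$ join two variables if their slots are joined. It has at least $MC^2/8$ edges. Given a set of $k$ vertices, let $y_u$ be the fraction of $\tau^{-1}(u)$ that it contains. Then $\bar y_i\le2k/\lfloor N/4\rfloor\le9/R$. By (9), the set spans at most $4C^2M\cdot163/R^2$ edges. Thus $\mathrm{opt}(I_\tau)=O(T^{-4})$.

Both error terms in Theorem 3 are $o(T^{-3})$. So some $\tau\in\mathcal G$ has $Q(I_\tau)=\Omega(T^{-3})$. The ratio is $\Omega(T)$, which exceeds $N^{1/33}$ for large $N$. □
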